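# Limits of Learning Linear Models with Boundary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Gai and Zhang (2010) replace each training instance by a pair of oppositely labeled support points, whose midpoint is a boundary point. We ask what test error these pairs can guarantee, assuming that no point carries both labels. If $n+1$ instances give at most $k$ support points on average, the nearest neighbor rule on the support points of $n$ instances has expected error at most $k/(n+1)$. In dimension at least four, when $k\to\infty$ and $k=o(n)$, no learner that sees only the pairs can improve the constant, even for linearly separable data. Moreover, for each $n\ge24$, every such learner has expected error above $1/200$ on some linearly separable distribution in $\mathbb R^4$, depending on $n$, on which the unpruned nearest neighbor rule has exponentially small error. For fixed distributions, the pruned nearest neighbor rule is consistent for all noise-free problems exactly when the dimension is at most two.

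## Introduction

A common way to simplify a classifier is to keep only the training data near its decision surface. The usual evidence that nothing important was lost is that the nearest neighbor (NN) rule on the kept points still labels the whole training set correctly (Hart 1968). Subsets with this property have been studied both for their size (Flores-Velazco and Mount 2019) and for their generalization bounds (Gottlieb, Kontorovich, and Nisnevitch 2014).

Gai and Zhang (2010) built a two-step method on this idea. The first step follows the segment from each instance to its nearest oppositely labeled instance, and records the two *support points* whose bisector forms the NN decision surface at the crossing. The second step fits a piecewise linear model to the midpoints and differences of these pairs. They proved that NN on the support points has zero training error. They also bounded its expected test error after $n$ instances by

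$$
E\{2N_{support}-N_{self}\}/(n+1). \tag{1}
$$

Here $N_{support}$ counts the support points of a sample of size $n+1$, and $N_{self}$ counts those that belong to their own pair. How far can this guarantee be improved, by a better analysis or by a better second step?

We give three answers. First, the numerator of (1) can be replaced by $N_{support}$. Second, in dimension at least four the new bound is asymptotically optimal among all second steps that see only the pairs, when the number of support points is large but $o(n)$. This remains true if the learner knows that one hyperplane separates the classes. Without a limit on the number of support points, the worst-case error does not tend to zero at all, so half-spaces in $\mathbb R^4$ cannot be learned from boundary points in the distribution-free sense. Third, NN on the support points can fail on a single noise-free distribution in $\mathbb R^3$ for infinitely many sample sizes. In the plane, its asymptotic error is at most 18 times the Bayes error.

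We begin with the sampling rule and the improved bound. We then construct a configuration that hides many instances behind their support points, and apply it to linear models and to consistency. The appendix contains the remaining proofs.

## Sampling boundary points

### Sampling rule

Let $\mathcal D_n=((x_i,y_i))_{i\le n}$ be drawn independently from a distribution $P$ on $\mathbb R^d\times\{+,-\}$. Throughout, no point has positive probability with both labels, so equal instances almost surely have equal labels. Ties are broken lexicographically.

Suppose both labels occur. The *enemy* $e_i$ of $x_i$ is its nearest instance with the other label, and $r_i=\|x_i-e_i\|$. Give each instance $v$ with label $y_i$ the *score*

$$
\phi_i(v)=\frac{\langle v-e_i,\;x_i-e_i\rangle}{\|v-e_i\|^2}.
$$

The *friend* $f_i$ is the instance of largest score. Equation (7) of Gai and Zhang minimizes the positive values of $r_i/(2\phi_i)$, so $e_i$ and $f_i$ form exactly their support point pair.

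Expanding the square gives

$$
\|x_i-v\|^2=r_i^2-(2\phi_i(v)-1)\|v-e_i\|^2. \tag{2}
$$

Since $\phi_i(f_i)\ge\phi_i(x_i)=1$, we have

$$
\|x_i-f_i\|^2+\|f_i-e_i\|^2\le r_i^2. \tag{3}
$$

In particular, an instance is strictly closer to its friend than to its enemy.

The *boundary list* is $((e_i,f_i,y_i))_{i\le n}$. It determines the support points, the boundary points $(e_i+f_i)/2$, their normal directions and their multiplicities. A *boundary learner* is any map, possibly randomized, from this list to a classifier. Its output need not be piecewise linear, and its running time is unrestricted. One example is *pruned NN*, the NN rule on the support points. If only one label occurs, the list consists of that label, there are no support points, and pruned NN predicts that label.

We write $R_n(A,P)$ for the expected test error of a learner $A$, and $R_n(P)$ for that of pruned NN. The numbers of distinct support points and distinct friends are $N_{support}$ and $N_{friend}$.

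### A sharper bound of test error

Call an index $i$ a *mistake* if pruned NN, trained without the $i$-th instance, misclassifies it. Let $j\ne i$ have the same label, and suppose $f_j$ is still present after the deletion. Then neither the enemy nor the friend of $x_j$ changes, so $f_j$ is still a support point. Every oppositely labeled instance is at distance at least $r_i$ from $x_i$. This gives:

**Property 1** *If $i$ is a mistake, $j\neq i$ has the same label, and $f_j$ survives the deletion of the $i$-th instance, then $\|x_i-f_j\|\ge r_i$.*

Suppose two mistakes $i\ne j$ have a common friend $x_l$. One of them, say $i$, differs from $l$. Property 1 then gives $\|x_i-f_i\|\ge r_i$, contrary to (3). Hence:

**Property 2** *Distinct mistakes have distinct friends. In particular, they occur at distinct points.*

By exchangeability, the expected number of mistakes in $\mathcal D_{n+1}$ is $(n+1)R_n(P)$. This is the leave-one-out identity of Luntz and Brailovsky (1969), which Gai and Zhang also use. A sample with only one label has no mistakes, and we obtain:

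**Theorem 1** *In every dimension and for every $n\ge1$,*

$$
R_n(P)\le\frac{E\{N_{friend}(\mathcal D_{n+1})\}}{n+1}\le\frac{E\{N_{support}(\mathcal D_{n+1})\}}{n+1}.
$$

## Hiding instances behind support points

For a matching lower bound, we want many instances that have different friends and are never selected themselves. We could give each instance a private friend. But each friend would need probability about $(\log n)/n$ for all of them to be drawn, which loses a logarithm. We instead arrange the friends in a binary tree, so that a missing friend is replaced by an ancestor.

### Guard tree

Let $M=2^J$ with $J\ge1$. For each word $a=(a_0,\dots,a_{J-1})\in\{0,1\}^J$, put

$$
t_a=1+\sum_{i<J}a_i4^{i-J}\in[1,4/3),\qquad u_a=(t_a^2,t_a,1).
$$

Then $3\le\|u_a\|^2<6$, and any two of these vectors are at distance less than 1.

For $0\le j\le J$, a *block* of level $j$ is a set of $2^j$ words that agree in all digits with index at least $j$. There are $2M-1$ blocks. For a block $I$ of level $j$, define

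$$
c_I=\min_{a\in I}t_a,\qquad \pi_I(t)=1-4\cdot16^{J-j}(t-c_I)^2,\qquad K_j=2^{J-j+2}.
$$

The number $4^{J-j}(t_a-c_I)$ is an integer plus a number in $[0,1/3)$, and the integer is zero exactly when $a\in I$. Let $w_I\in\mathbb R^3$ be the coefficient vector of $K_j\pi_I$, so that $\langle w_I,u_a\rangle=K_j\pi_I(t_a)$. It follows that

$$
\tfrac59K_j<\langle w_I,u_a\rangle\le K_j\quad(a\in I),\qquad
\langle w_I,u_a\rangle<-\tfrac79K_j<-3\quad(a\notin I). \tag{4}
$$

Explicitly, $w_I=K_j(-\kappa,\,2\kappa c_I,\,1-\kappa c_I^2)$ with $\kappa=4\cdot16^{J-j}$. Its third coordinate is at most $-12$, and $32<\|w_I\|<L$, where $L=64M^5$.

Put $\varepsilon=L^{-3}$. The *guard tree* consists of the following points.

- The negative *anchor* is $s=0$.
- The positive *sink* is $z=(0,0,-\varepsilon)$.
- The positive *guards* are $g_I=w_I/\|w_I\|^2$. We say that $g_I$ *covers* the words in $I$.
- The positive *leaves* are $x_a=u_a$.

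We also use a version in $\mathbb R^4$. There the leaves have a common fourth coordinate, either $2$ or $-2$, and the other points have fourth coordinate zero. The following computations hold for both versions.

When the enemy of $x$ is $s$, the score of $v$ is $\langle v,x\rangle/\|v\|^2$, which is at most $\|x\|/\|v\|$.

For a leaf $x_a$, the score of $g_I$ is $\langle w_I,u_a\rangle$. By (4), the scores of the guards covering $a$ exceed 2 and strictly decrease with the level. The other guards and the sink have negative scores, and leaves have scores below $\sqrt2$.

For a guard, the sink has score at least $12L^{-2}/\varepsilon=12L$, while guards and leaves have scores at most $L/32$. For the sink, its own score is 1, and all other scores are at most $\varepsilon L<1$.

Finally, if $b\notin I$, then (4) gives

$$
0<\|x_b-z\|^2-\|x_b\|^2=2\varepsilon+\varepsilon^2<6L^{-2}<\|x_b-g_I\|^2-\|x_b\|^2.
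$$

We have proved the following, using only strict comparisons.

**Property 3** *Suppose the positive training instances belong to a guard tree, include $z$, and all have enemy $s$.*

*(a) The friend of a leaf is the covering guard of lowest level in the training set, if there is one.*

*(b) The friend of each guard, and of $z$, is $z$.*

*(c) If $b\notin I$, then $\|x_b-s\|<\|x_b-z\|<\|x_b-g_I\|$.*

Thus the sink prevents guards from selecting themselves. A guard is recorded only when a leaf needs it.

### Sampling from the tree

Consider $n$ independent draws in which each leaf has probability $\xi$ and each guard has probability $\gamma$, where $(n-1)\gamma\ge\ln4$. A drawn leaf *uses* the drawn guard of lowest level that covers it. Call a word $b$ *exposed* if every drawn leaf uses some guard and no used guard covers $b$.

Suppose the level-$j$ guard covering $b$ is used. Then some draw is one of its $2^j$ leaves, and the other $n-1$ draws miss the $j$ lower guards of that leaf. This has probability at most

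$$
n2^j\xi(1-j\gamma)^{n-1}\le n\xi2^{-j}.
$$

Similarly, the probability that some drawn leaf uses no guard is at most $n2^J\xi4^{-(J+1)}$. Summing these bounds gives:

**Property 4** *Each word is exposed with probability at least $1-2n\xi$.*

## Lower bounds for linear models

### Mirror model

Fix $n\ge24$ and $0<p\le1/25$. Take the guard tree in $\mathbb R^4$ with $n/12<M\le n/6$, and put $\gamma=1/(4M)$ and $\xi=p/M$. Then $(n-1)\gamma\ge23/16>\ln4$ and $2n\xi<24p$.

We define $2M$ distributions on one probability space. Draw a *symbol*: each leaf has probability $\xi$, each guard has probability $\gamma$, the anchor has probability $1/4-p$, the sink has probability $1/4-p+\gamma$, and an additional symbol $q$ has probability $p$. These probabilities sum to one.

For $\theta\in\{1,-1\}$, write $x_a^\theta=(u_a,2\theta)$. Given $\theta$ and a word $b$, the distribution $P_{\theta,b}$ turns symbols into labeled points as follows.

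- Leaf $a$ becomes the positive point $x_a^\theta$.
- The symbol $q$ becomes the negative point $x_b^{-\theta}$.
- Every guard covering $b$ becomes the positive point $z$.
- The other guards, the anchor and the sink are unchanged.

These distributions are linearly separable. Indeed, consider

$$
\ell(x)=\langle(-u_b/4,\;\theta),\,x\rangle-\varepsilon/8.
$$

It equals $-\varepsilon/8$ at $s$ and is below $-2$ at $x_b^{-\theta}$. It equals $\varepsilon/8$ at $z$ and exceeds $1/2-\varepsilon/8$ at the positive leaves. By (4), it exceeds $3/(4L^2)-\varepsilon/8$ at the remaining guards. Its gradient has norm below $5/4$, so the margin is at least $\varepsilon/10\ge n^{-15}$.

They are also easy for unpruned NN. With probability at least $1-4e^{-pn}$, the sample contains $s$, $z$, $x_b^{-\theta}$ and some leaf. Every leaf is then within distance 1 of a positive instance, and farther than 2 from both negative points. Every guard is closer to $z$ than to either negative point, by (2). So the test error is zero on this event.

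### What the learner sees

Suppose the anchor and sink symbols are both drawn. This fails with probability at most $2(4/5)^n\le1/(n+1)$.

The points $x_a^{\pm1}$ have norm below $\sqrt{10}$, and those on opposite sides are at distance at least 4. Hence every positive instance has enemy $s$. By Property 3(b), each guard or sink symbol contributes the entry $(s,z,+)$ to the boundary list.

Both negative points have enemy $z$; for $x_b^{-\theta}$ this follows from Property 3(c). Both have friend $s$. For $x_b^{-\theta}$, the score of $s$ is $1+1/\varepsilon>1$. For $s$, the score of $x_b^{-\theta}$ is at most $\varepsilon/2<1$. Thus each anchor or $q$ symbol contributes $(z,s,-)$.

The support points are therefore $s$, $z$ and at most one more point per leaf draw. The same argument for a sample of size $n+1$ gives

$$
E\{N_{support}(\mathcal D_{n+1})\}\le2+(n+1)p+2(n+1)(4/5)^{n+1}\le(n+1)p+3.
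$$

Let $U$ be the set of exposed words of the sequence of $n$ symbols. Put $U=\emptyset$ if the anchor or sink symbol is missing. Property 4 gives

$$
E|U|/M\ge1-24p-1/(n+1)\ge0. \tag{5}
$$

If $b\in U$, no used guard is turned into $z$. By Property 3(a), each leaf then contributes $(s,g_I,+)$, where $g_I$ is the guard it uses. Consequently, *the boundary list is the same for both signs $\theta$ and all $b\in U$.*

### Error of an arbitrary second step

Run a boundary learner $A$ with the same internal randomness for all $(\theta,b)$. When $U\ne\emptyset$, let $h$ be its output on the common list. Counting only errors at the points $x_a^{\pm1}$ with $a\in U$, we get

$$
\begin{aligned}
\frac1{2M}\sum_{\theta,b}R_n(A,P_{\theta,b})
&\ge\frac1{2M}E\sum_\theta\sum_{b\in U}\Big(p\,\mathbf 1[h(x_b^{-\theta})=+]+\frac pM\sum_{a\in U}\mathbf 1[h(x_a^\theta)=-]\Big)\\
&=\frac p{2M}E\sum_\theta\sum_{a\in U}\Big(\mathbf 1[h(x_a^\theta)=+]+\frac{|U|}M\,\mathbf 1[h(x_a^\theta)=-]\Big)\\
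&\ge p\,E\{(|U|/M)^2\}\;\ge\;p\,(E|U|/M)^2.
\end{aligned}
$$

Some pair $(\theta,b)$ has error at least this average. Using (5), and appending zero coordinates when $d>4$, we obtain our main result.

**Theorem 2** *Let $d\ge4$, $n\ge24$ and $0<p\le1/25$. For every boundary learner $A$, there is a finitely supported distribution $P$ in the ball of radius 4 in $\mathbb R^d$, linearly separable with margin at least $n^{-15}$, such that*

$$
R_n(A,P)\ge p\Big(1-24p-\frac1{n+1}\Big)^2,\qquad E\{N_{support}(\mathcal D_{n+1})\}\le(n+1)p+3.
$$

*On the same distribution, unpruned NN has expected error at most $4e^{-pn}$.*

Let $V_d(n,k)=\inf_A\sup_PR_n(A,P)$. Here $A$ ranges over boundary learners, and $P$ ranges over linearly separable distributions in $\mathbb R^d$ with $E\{N_{support}(\mathcal D_{n+1})\}\le k$. Combining Theorem 1 with the choices $p=(k-3)/(n+1)$ and $p=1/72$ in Theorem 2 gives:

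**Corollary 1** *Let $d\ge4$.*

*(a) If $3<k\le(n+1)/25$, then*

$$
\frac{k-3}{n+1}\Big(1-\frac{24k}{n+1}\Big)^2\le V_d(n,k)\le\frac k{n+1}.
$$

*In particular, $V_d(n,k)=(1+o(1))\,k/n$ when $k\to\infty$ and $k=o(n)$.*

*(b) For every $n\ge24$, every boundary learner has expected error above $1/200$ on some linearly separable distribution on which unpruned NN has expected error at most $4e^{-n/72}$.*

The loss is caused by the first step. Given the whole sample, the maximum-margin hyperplane has expected error $O(d/n)$ on every linearly separable distribution (Bousquet et al. 2020).

In lower dimensions we prove a weaker bound. It still forces a worst-case sample size exponential in the inverse of the desired error.

**Theorem 3** *For $d\ge2$ and $n\ge30$, every boundary learner has expected error at least $1/(512\ln n)$ on some linearly separable distribution in $\mathbb R^d$.*

## Consistency and dimension

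### Fixed distributions

The distributions above depend on $n$. We now fix $P$, write $R^*$ for its Bayes error, and let $n$ grow. The asymptotic error of unpruned NN is at most $2R^*$ for every distribution in $\mathbb R^d$ (Cover and Hart 1967; Devroye 1981). After pruning, a bound of this form survives only in dimensions one and two.

**Theorem 4** *If $d\le2$ and no point has positive probability with both labels, then $\limsup_nR_n(P)\le18R^*$.*

**Theorem 5** *For every $d\ge3$, there is a compactly supported distribution with $R^*=0$ and $\limsup_nR_n(P)>1/100$.*

In the plane, only boundedly many mistakes can share an enemy. In three dimensions, one anchor can cause arbitrarily many, so we can nest guard trees whose anchors have vanishing total probability. The appendix proves Theorems 3, 4 and 5.

### Differences from earlier results

Stable compression schemes of size $k$ with zero training error have test error $O(k/n)$ (Bousquet et al. 2020; Hanneke and Kontorovich 2021). Stability means that deleting unselected instances leaves the classifier unchanged. The present rule is not stable, since deleting an unselected leaf can remove its guard. Theorem 1 instead refines the counting of Gai and Zhang.

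Averaging over the labels of rarely drawn points is a standard way to prove lower bounds (Ehrenfeucht et al. 1989). For half-spaces and the whole sample, it gives only order $d/n$. Hanneke et al. (2025) prove constant lower bounds for continuous proper learners trained on at most $d$ selected points. Our bounds concern one selection rule, but allow arbitrary learners and linearly many selected points. Our planar example resembles theirs in making the data separable by a small displacement.

Flores-Velazco and Mount (2019) use the same friend in their Voronoi Selective Subset (VSS), and bound the size of that subset. Their implementation adds $f_i$ only when no point already kept is closer to $x_i$ than $r_i$. Our proof of Theorem 5 also applies to it. In contrast, compression by nets with majority labels is Bayes consistent in finite dimension (Kontorovich, Sabato, and Weiss 2017).

Two further ideas are borrowed. The inversion $v\mapsto v/\|v\|^2$ turns Voronoi neighbors into extreme points, as in Eppstein (2022). Nested constructions with rare, oppositely labeled atoms are familiar from counterexamples for unpruned nearest neighbor rules in infinite dimension (see Cérou and Guyader 2006).

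## Conclusion

The test error bound for support points improves to $k/(n+1)$. In dimension at least four and for $1\ll k\ll n$, no second step based only on the pairs improves it further, even for a single hyperplane. These lower bounds do not cover procedures that return to the discarded instances, such as the options in Gai and Zhang that orient or refit a linear piece on the training data. Nor do they cover procedures that keep the exact crossing points of the segments. We have not determined whether the worst-case error for half-spaces can tend to zero in dimensions two and three.

## Appendix

**Proof of Theorem 3.** It suffices to take $d=2$. Let $M=\lfloor n/(8\ln n)\rfloor\ge1$, $\xi=1/(4n)$ and $\delta=1/100$. At each site $j\le M$, put

$$
s_j=(10j,0),\qquad z_j=s_j+\delta(-1,1),\qquad g_j=s_j+\delta(1,5).
$$

The point $s_j$ is negative, and the other two are positive. Each site has five symbols. Two of them, $a_j$ and $q_j$, have probability $\xi$ each. The $3M$ symbols $s_j,z_j,g_j$ share the remaining probability equally, so each has at least $1/(4M)$.

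For $\sigma\in\{+,-\}^M$ and $\omega\in\{0,1\}$, define a distribution as follows.

- If $\sigma_j=+$, then $a_j$ becomes the positive point $s_j+(1,(2+\omega)\delta/4)$, and $q_j$ becomes $s_j$.
- If $\sigma_j=-$, then $q_j$ becomes the negative point $s_j+(1,(1+\omega)\delta/4)$, and both $a_j$ and $g_j$ become $z_j$.

All other symbols are unchanged. The horizontal line at height $(3+2\omega)\delta/8$ separates the classes.

All $3M$ symbols $s_j,z_j,g_j$ are drawn except with probability at most $3Mn^{-2}\le1/4$. On this event, enemies and friends stay within their sites. Positive points at site $j$ have enemy $s_j$, and negative points have enemy $z_j$. By (3), $s_j$ and $z_j$ are their own friends. The other friends are as follows.

- For $g_j$, the score of $z_j$ is 2 and all other scores are at most 1.
- For the positive point made from $a_j$, the score of $g_j$ is at least $100/26$ and that of $z_j$ is negative.
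- For the negative point made from $q_j$, the score of $s_j$ exceeds 1.

So the symbols $s_j,q_j$ always give the entry $(z_j,s_j,-)$, and $z_j,g_j$ always give $(s_j,z_j,+)$. The symbol $a_j$ gives $(s_j,g_j,+)$ or $(s_j,z_j,+)$, according to $\sigma_j$.

With probability at least $1/2$, this event holds and $a_j$ is not drawn. The list then depends on neither $\sigma_j$ nor $\omega$. The point $s_j+(1,\delta/2)$ has mass $\xi$ and is positive when $(\sigma_j,\omega)=(+,0)$. It has mass $\xi$ and is negative when $(\sigma_j,\omega)=(-,1)$. Averaging over $(\sigma,\omega)$ and summing over sites gives expected error at least $M\xi/8\ge1/(512\ln n)$. Q.E.D.

**Proof of Theorem 4.** We may assume $d=2$. We first show that at most 16 mistakes share an enemy.

Place the common enemy at the origin. For distinct mistakes $i,j$ with this enemy, draw an edge from $j$ to $i$ if $f_j=x_i$. Each index has at most one outgoing edge, and (3) gives $r_i<r_j$ along an edge. The graph is therefore a forest, and we color it properly with two colors.

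Suppose three mistakes of one color lie in one half-open quadrant. Number them in angular order, and choose coordinates so that

$$
x_1=r_1(\cos\alpha_1,\sin\alpha_1),\qquad x_2=r_2(1,0),\qquad x_3=r_3(\cos\alpha_3,-\sin\alpha_3),
$$

where $\alpha_1,\alpha_3\ge0$ and $\alpha_1+\alpha_3<\pi/2$. Write $f_2/\|f_2\|^2=(H,T)$. Since $f_2$ maximizes $\phi_2$, we have $H\ge(\cos\alpha_i)/r_i>0$ for $i=1,3$. The coloring ensures $f_2\ne x_i$, so Property 1 and (2) give $\phi_i(f_2)\le1/2$. That is,

$$
H\cos\alpha_i\pm T\sin\alpha_i\le\frac1{2r_i}\le\frac H{2\cos\alpha_i},
$$

with the plus sign for $i=1$ and the minus sign for $i=3$. This excludes $\alpha_i=0$. Dividing by $H\sin\alpha_i$ gives $\cot2\alpha_i\pm T/H\le0$. Adding the two inequalities yields

$$
0\ge\cot2\alpha_1+\cot2\alpha_3=\frac{\sin(2\alpha_1+2\alpha_3)}{\sin2\alpha_1\,\sin2\alpha_3}>0,
$$

a contradiction. Two colors, four quadrants and two mistakes in each give the bound 16.

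Now fix $\eta>0$. By inner regularity applied to the two Bayes decision regions, there are disjoint nonempty compact sets $C^+,C^-$ with $P(X\in C^Y)\ge1-R^*-\eta$. Let $\delta>0$ be their distance, let $\Delta$ be the diameter of their union, and put $\rho=\delta^2/(2\Delta)$.

Call an instance of $\mathcal D_{n+1}$ *bad* if $x_i\notin C^{y_i}$, and let $B$ be the number of bad instances. At most $B$ mistakes are bad. At most $B$ have a bad friend, by Property 2, and at most $16B$ have a bad enemy.

Each remaining mistake satisfies $\|f_i-e_i\|\ge\delta$ and $r_i\le\Delta$. So (3) gives $\|x_i-f_i\|\le r_i-\rho$. Take two such mistakes with the same label and $r_j\le r_i$. We cannot have $f_j=x_i$, since $x_i\ne x_j$ and (3) would then give $r_i\le\|f_j-e_j\|<r_j$. Property 1 now gives

$$
r_i\le\|x_i-f_j\|\le\|x_i-x_j\|+r_j-\rho,
$$

and hence $\|x_i-x_j\|\ge\rho$. By compactness, the number of these mistakes is at most a constant $C$ independent of $n$. Therefore $R_n(P)\le18(R^*+\eta)+C/(n+1)$. Let $n\to\infty$ and then $\eta\to0$. Q.E.D.

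**Proof of Theorem 5.** It suffices to take $d=3$.

*Construction.* A *cell* is a closed ball with an assigned mass. Generation 0 is the unit ball with mass 1, and $n_0=1$. At stage $k\ge1$, put $\eta_k=2^{-k}/(100n_{k-1})$. Each cell of generation $k-1$, of mass $m$, will receive an anchor and a sink, which are atoms of mass $\eta_km$ each.

Choose $n_k>n_{k-1}$ so large that two conditions hold. First, $n_km\ge24$ for every cell of generation $k-1$. Second, $n_k$ draws contain all anchors and sinks of stages at most $k$ with probability at least $1-2^{-k}$. This is possible because there are finitely many of these atoms and their masses are already fixed.

In each cell of generation $k-1$, place a scaled and translated guard tree with $n_km/12<M\le n_km/6$. Give each leaf mass $\xi=m/(48M)$. The guards share the remaining mass equally, so each has mass $\gamma\ge m/(4M)$. Thus

$$
(n_k-1)\gamma\ge\ln4,\qquad 2n_k\xi<1/2. \tag{6}
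$$

The cells of generation $k$ are disjoint balls around the leaves and guards, with these masses. Choose the scale and the radii small enough for the following to hold.

1. The tree and its cells lie in the concentric ball of one tenth the radius of the parent cell.
2. The anchor and sink are strictly closer to each other than to any new cell.
3. The comparisons proving Property 3 remain true when each occurrence of a leaf or guard is replaced by any point of its cell.

The last condition holds for small radii because there are finitely many comparisons, all strict and continuous.

To draw from $P$, start in the unit ball and repeatedly choose the anchor, the sink or a child cell, in proportion to mass. Stop at an anchor with label $-$, or at a sink with label $+$. If the process never stops, output the intersection point of the chosen cells with label $+$. The label is negative exactly at anchors, so $R^*=0$.

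*Error at size $n_k$.* Let $G_k$ be the event that the sample contains every anchor and sink of stages at most $k$, and no later anchor. Since $n_k\sum_{l>k}\eta_l\le2^{-k}$, its probability is at least $1-2^{1-k}$.

Assume $G_k$. By conditions 1 and 2, the anchor and sink of any tree of stage at most $k$ are each other's enemies. By (3), they are their own friends, so they select no other support points. Every other instance is positive and lies in a cell of generation $k$. By condition 1 and (3), its enemy is the anchor of its own stage-$k$ tree, and its friend lies in the same parent cell.

Fix a stage-$k$ tree, and count a draw in one of its cells as a draw of the corresponding leaf or guard. Suppose $b$ is exposed. By condition 3, each positive support point in the parent cell is either the sink or lies in the cell of a guard that does not cover $b$. Every point in the cell of leaf $b$ is strictly closer to the anchor than to these points. It is also closer to the anchor than to anything outside the parent cell. So pruned NN labels the whole cell of leaf $b$ negative.

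By (6) and Property 4, this happens for each leaf cell with probability at least $1/2-2^{1-k}$. The leaf cells of generation $k$ have total mass

$$
\frac1{48}\prod_{l<k}(1-2\eta_l)\ge\frac{0.98}{48},
$$

of which at most $\sum_{l>k}\eta_l\le2^{-k}$ is negative. Hence, for $k\ge2$,

$$
R_{n_k}(P)\ge\frac{0.98}{48}\Big(\frac12-2^{1-k}\Big)-2^{-k}.
$$

The right side tends to $0.98/96>1/100$.

The same bound holds for VSS. It keeps only friends. On $G_k$ it keeps every stage-$k$ anchor, because no other sample location is closer to that anchor than its enemy is. Q.E.D.
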